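\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\br}{\underline{\mathrm{R}}}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\title{Exact Cholesky Updates under a Change of Regularization:\\
Subcubic Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changing the regularization parameter in a $d\times d$ matrix $H+\lambda I$ is a
full-rank update, and the Cholesky factor is normally either recomputed or
approximated. We show that it can be updated exactly. After $\Ot(d^3)$
preprocessing, the factor for any new $\lambda$ costs $\Oh(d^{5/2})$ arithmetic
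operations, without fast matrix multiplication. For any fixed number $p$ of
penalties, preprocessing reduces the cost of the exact factor to
$\Oh(d^{3-1/(p+1)})$ and that of the exact ridge solution to
$\Oh(d^{3-3/(p+2)})$. We also prove lower bounds that allow unlimited
preprocessing and hold for almost every $H$. An exact update needs
$\Omega(d^{1+\omega/2})$ operations, where $\omega$ is the exponent of matrix
multiplication, and updates of cost $d^{2+o(1)}$ exist if and only if $\omega=2$.
For the inverse $(H+\lambda I)^{-1}$ we determine the optimal exponent: it is the
unique solution of $\rho=\omega(1,3-\rho,1)$.
\end{abstract}

\section{Introduction}

\noindent Regularized least squares is usually solved through the Cholesky factor
$L(\lambda)$ of $H+\lambda I$, where $H$ is the $d\times d$ Hessian. This one
matrix serves several purposes:

\smallskip\noindent\textbf{a}-- It gives the ridge solution for any target in
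$\Oh(d^2)$ operations.

\smallskip\noindent\textbf{b}-- Its leading blocks do the same for all the nested
models that use only the first $j$ features.

\smallskip\noindent\textbf{c}-- It gives the determinants and the Gaussian samples
used in Bayesian model selection.

\smallskip\noindent The difficulty is that $\lambda$ is not known in advance. Trying
$q$ values costs $\Oh(qd^3)$ operations in each fold of cross-validation, and
low-rank update formulas do not help because $\lambda I$ has full rank. Kuang,
Gittens and Hamid~\cite{KGH} singled out this update problem. They observed that the
entries of $L(\lambda)$ are close to polynomials in $\lambda$, and their
\textit{pi}Cholesky method uses this to produce an approximate factor in $\Oh(d^2)$
operations. Behind their work lies a basic question: once $H$ has been
preprocessed, what does the factor for a new $\lambda$ really cost?

Our goal is to answer this for the exact factor. The starting point is that the
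polynomial description becomes exact if a block-diagonal correction is allowed. For
a block size $b$,
\begin{equation}\label{eq:form}
  L(\lambda)=P(\lambda)\,\diag\big(G_1(\lambda),\dots,G_{d/b}(\lambda)\big),
\end{equation}
where $P$ is a polynomial matrix of average column degree at most $d/b$ and the
$G_j$ are $b\times b$ matrices that are cheap to compute. Taking $b\approx\sqrt d$
gives an exact update in $\Oh(d^{5/2})$ operations.

We then treat matrices $H+\lambda_1B_1+\dots+\lambda_pB_p$, which arise when groups
of features have separate penalties. For $p\ge2$ such a family cannot in general be
diagonalized simultaneously, so even a single exact solve is ordinarily done by a
new factorization. We prove that its inverse is always a scalar multiple of a
low-degree polynomial matrix plus a matrix of low rank. This gives subcubic exact
factors and solutions for every fixed $p$.

Finally, we show that any exact update procedure contains an algorithm for matrix
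multiplication, whatever preprocessing it uses. The resulting lower bound
determines the optimal exponent for updating $(H+\lambda I)^{-1}$. For the Cholesky
factor, it places the optimal exponent strictly between $2$ and $\omega$ unless
$\omega=2$. All our results count exact arithmetic operations. We make no claim
about rounding errors.

\section{Related Work}

\noindent A rank-one change to a Cholesky factorization costs $\Oh(d^2)$~\cite{GGMS},
which gives no saving for a shift. Approximate updates under shifts are used for
preconditioning~\cite{BB} and cross-validation~\cite{KGH}. If there is one parameter
and only a solution vector is wanted, an eigendecomposition or a
bidiagonalization~\cite{Elden} already gives $\Oh(d^2)$ per value. It does not give
the triangular factor, and forming the inverse from it takes a full matrix product.
For several penalties, van de Wiel et al.~\cite{vdW} reduce the size of the systems
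but still solve a new one for each penalty vector. We know of no earlier exact
method that returns the factor for each new $\lambda$ with a smaller exponent than
refactorization, and of no earlier lower bound for this problem beyond the size of
the output.

Our one-parameter algorithm is built from known tools of computer algebra. Recursive
elimination with minimal kernel bases is due to Jeannerod and Villard~\cite{JV}, and
was developed in~\cite{ZLS12,ZLS15,LNZ}. It computes the symbolic inverse of
$H+\lambda I$ in $\Ot(d^3)$ operations, so inverses are cheap for a batch of about
$d$ shifts. Direct evaluation at a single shift still costs order $d^3$. We adapt the
recursion to preserve the pivot order and stop it halfway. The closest precedent for
our bound on inverses is due to Karczmarz and Sankowski~\cite{KS}. They compute the
first $d^\alpha$ powers of a generic matrix at an amortized cost of
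$d^{\omega(1,1-\alpha,1)+o(1)}$ each. Block size is also balanced against degree in
sparse inversion~\cite{EGGSV}. For one parameter, our polynomial-plus-low-rank
identity is related to the known effect of low-rank perturbations on invariant
factors~\cite{Villard}. Its proof for $p$ parameters uses an argument of
Flanders~\cite{Flanders} and a weak form of Macaulay's bound on Hilbert functions.

Free preprocessing of coefficients is a classical model for polynomial
evaluation~\cite{Pan}, where lower bounds come from counting parameters. Here that
count gives only $\Omega(d^2)$. We instead take second derivatives, in the spirit of
Strassen~\cite{Strassen}, with respect to the \emph{preprocessed} matrix. We also use
Borel-fixed subspaces, as Landsberg and Micha{\l}ek~\cite{LM} do for border rank.

\section{Exact Interpolation Framework}

\subsection{Preliminaries}\label{sec:prelim}

\noindent Let $H,B_1,\dots,B_p$ be real symmetric $d\times d$ matrices, and put
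\[
  A(\lambda)=H+\sum_{i=1}^p\lambda_iB_i,\qquad
  \Lambda=\{\lambda\in\R^p: A(\lambda)\succ0\}.
\]
We assume $\Lambda\neq\emptyset$. For $\lambda\in\Lambda$, let
$L(\lambda)=\chol(A(\lambda))$ be the lower-triangular Cholesky factor. For a fixed
vector $g$, let $\theta(\lambda)=A(\lambda)^{-1}g$ be the ridge solution.

An update procedure first stores $S$ real numbers that depend on the data. It then
answers a \emph{query} $\lambda$ with at most $T$ operations from
$+,-,\times,/,\sqrt{\ }$ and comparisons. The notation $\Ot$ hides powers of
$\log d$, and implied constants may depend on $p$.

We write $\omega(\alpha,\beta,\gamma)$ for the exponent of multiplying a
$d^\alpha\times d^\beta$ matrix by a $d^\beta\times d^\gamma$ matrix, and
$\omega=\omega(1,1,1)$. This function is the same over $\R$ and $\C$. It is
symmetric, and it is nondecreasing and $1$-Lipschitz in each argument. A cost that
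does not mention $\omega$ uses only ordinary matrix multiplication.

\subsection{Cholesky Factors by Panels}

\noindent A \emph{panel} is an interval $J=\{a+1,\dots,a+b\}$ of column indices. Let
$A_{11}$ be the leading $a\times a$ block of $A$, let $A_{21}$ be the block below it,
and let $K=A_{\le a,J}$. The first $b$ columns of the Schur complement of $A_{11}$
are
\begin{equation}\label{eq:schur}
  C_J=A_{>a,J}-A_{21}A_{11}^{-1}K=L_{>a,J}\,L_{J,J}^\top .
\end{equation}
Write $M[J]$ for the rows of a matrix $M$ that are indexed by $J$, with the rows of
$C_J$ indexed by $a+1,\dots,d$. Then
\begin{equation}\label{eq:panel}
  L_{J,J}=\chol(C_J[J]),\qquad L_{>a,J}=C_J\,L_{J,J}^{-\top}.
\end{equation}
So once the matrices $C_J$ are known, all of $L$ costs $\Oh(d^2b)$ further
operations. The task is to obtain each $C_J$ without eliminating the preceding
columns.

\subsection{Exact Cholesky Factor Interpolation}

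\noindent Let $p=1$. By padding $A$ with an identity block, we may assume that $d$ is
a power of two. For each panel $J$, Algorithm~\ref{alg} constructs $d\times|J|$
polynomial matrices $V_J$ and $P_J=AV_J$ such that $V_J$ vanishes below the rows $J$
and $P_J$ vanishes above them. The columns of $P_J(\lambda)$ then span the same space
as the columns of $L(\lambda)$ in $J$, which is the content of~\eqref{eq:form}. The
kernel bases are those of Theorem~\ref{thm:kernel} below.

\begin{algorithm}[t]
\caption{{\sc -- Exact Cholesky Update}}\label{alg}
{\bf Input:} $A(\lambda)=H+\lambda B_1$ and a panel width $b\le d$, with $b$ and $d$
powers of two\\
{\bf Output:} $L(\lambda)$ for each query $\lambda\in\Lambda$
\begin{algorithmic}[1]
\Statex \emph{Preprocessing}
\State Start from the single panel $J=\{1,\dots,d\}$, with $V_J=I$ and $P_J=A$
\While{some current panel $J$ has $|J|>b$}
  \State Replace $J$ by its first half $J'$ and its second half $J''$
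  \State Compute polynomial kernel bases $N'$ of $V_J[J'']$ and $N''$ of $P_J[J']$
  \State Set $(V_{J'},P_{J'})=(V_JN',P_JN')$ and $(V_{J''},P_{J''})=(V_JN'',P_JN'')$
\EndWhile
\Statex \emph{Query}
\For{each final panel $J=\{a+1,\dots,a+b\}$}
  \State Evaluate $P_J$ and $V_J[J]$ at $\lambda$
  \State Let $C_J$ be the last $d-a$ rows of $P_J\,(V_J[J])^{-1}$, and
         apply~\eqref{eq:panel}
\EndFor
\end{algorithmic}
\end{algorithm}

\smallskip\noindent\textbf{Computational Complexity}: We will show that each row of
$P_J$ or $V_J$ holds at most $d+b$ coefficients. A query therefore spends $\Oh(d^2)$
operations on evaluation and $\Oh(db^2)$ on dense algebra in each of the $d/b$
panels. The total is $\Oh(d^3/b+d^2b)$, and the panels can be processed
independently.

\section{Theoretical Analysis}

\noindent The analysis has three obstacles to overcome. First, the degrees in
Algorithm~\ref{alg} must stay small for every $H$, and no query may lead to a
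division by zero. Known results on kernel bases are enough for this. Second, those
results have no direct counterpart in several variables, so there we use a dimension
count instead. Third, a lower bound cannot be based on any single query, because the
answer to that query may simply have been stored. We therefore consider so many
queries that their answers cannot all fit in the stored data.

\subsection{Performance Guarantees}

\noindent For one parameter, Theorem~\ref{thm:one} gives $\Ot(d^3)$ preprocessing and
$\Oh(d^{5/2})$ operations per query. For $p$ parameters and any integer
$1\le r\le d$, Theorem~\ref{thm:multi} gives the factor or the inverse with
\begin{equation}\label{eq:upper}
  S=\Oh(d^2r^p),\qquad T=\Oh(d^2r^p+d^3/r).
\end{equation}
In the other direction, Theorem~\ref{thm:lower} shows that for almost every $H$,
storage $S=d^2r^p$ below a constant multiple of $d^3$ forces
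\begin{equation}\label{eq:lower}
  T=\Omega(d^{\omega}/r)\quad(p=1),\qquad
  T=\Omega(d^{\omega}/r^{2-\omega/3})\quad(p=2).
\end{equation}
With $3$ in place of $\omega$, both bounds become the term $d^3/r$
of~\eqref{eq:upper}. The exponents $5/2$ for one penalty and $8/3$ for two are thus
optimal in the following sense: the proof turns any procedure with a smaller exponent
into a Strassen-like scheme for matrix multiplication. Such schemes exist, and
Theorem~\ref{thm:main} describes what they achieve.

\subsection{Proof of the guarantee for one parameter}

\begin{theorem}\label{thm:one}
Let $p=1$. The preprocessing in Algorithm~\ref{alg} takes $\Ot(d^3)$ operations and
stores $\Oh(d^3/b)$ numbers. For every $\lambda\in\Lambda$, the query returns
$L(\lambda)$ in $\Oh(d^3/b+d^2b)$ operations, which is $\Oh(d^{5/2})$ for
$b\asymp\sqrt d$. If $q$ values of $\lambda$ are given together, all $q$ factors can
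be computed in $\Ot(d^3+qd^2)$ operations in total.
\end{theorem}

We use the following result of Zhou, Labahn and
Storjohann~\cite[Theorems 3.4, 3.7 and 4.1]{ZLS12}, specialized to ordinary matrix
multiplication; see also~\cite[Theorems 2.1 and 2.5]{LNZ}. For $s\in\mathbb N^w$, the
$s$-degree of a polynomial vector $v$ is $\max_i(s_i+\deg v_i)$.

\begin{theorem}\label{thm:kernel}
Let $F$ be a $(w/2)\times w$ matrix over $\R[\lambda]$ of full row rank, whose $i$th
column has degree at most $s_i$. Let $\xi\ge\max(w,\sum_is_i)$. In $\Ot(w^2\xi)$
operations one can compute a $w\times(w/2)$ matrix $N$ whose columns are a basis of
the $\R[\lambda]$-module $\{v:Fv=0\}$ and have $s$-degrees summing to at most $\xi$.
For any $w\times w$ matrix $F'$ with column degrees bounded by $s$, the product $F'N$
can be computed within the same bound.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
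We show by induction that every panel $J=\{a+1,\dots,a+w\}$ formed by the algorithm
has these properties:
\begin{enumerate}
\item[(i)] $P_J=AV_J$, the rows of $V_J$ after $a+w$ vanish, and the first $a$ rows
of $P_J$ vanish;
\item[(ii)] $V_J(\lambda)$ has rank $w$ for every real $\lambda$;
\item[(iii)] the column degrees $s_1,\dots,s_w$ of the stacked matrix
$\binom{V_J}{P_J}$ sum to at most $d$.
\end{enumerate}

We first note what (i) and (ii) imply at a point $\lambda\in\Lambda$. Let $V_1$ be the
first $a$ rows of $V_J$. By (i), $A_{11}V_1+KV_J[J]=0$, so
$V_1=-A_{11}^{-1}KV_J[J]$. A null vector of $V_J[J]$ would therefore be a null vector
of $V_J$, and (ii) shows that $V_J[J]$ is invertible. The last $d-a$ rows of $P_J$
are
\[
  A_{21}V_1+A_{>a,J}V_J[J]=C_J\,V_J[J].
\]
This proves that the query is correct. It also shows that $P_J[J]=C_J[J]V_J[J]$ is
invertible.

Properties (i)--(iii) hold for the initial panel. Suppose they hold for $J$. Since
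$\Lambda\ne\emptyset$, the previous paragraph shows that $V_J[J'']$ and $P_J[J']$ have
full row rank. Apply Theorem~\ref{thm:kernel} to each, with the vector $s$ from (iii)
and $\xi=d$. Both halves then satisfy (i) by construction.

A kernel basis $N$ has full column rank at every $\lambda_0$. Otherwise
$N(\lambda_0)c=0$ for a constant vector $c\ne0$, and $Nc/(\lambda-\lambda_0)$ is a
polynomial kernel vector that is not a polynomial combination of the columns of $N$.
This gives (ii). The degree of each column of $\binom{V_J}{P_J}N$ is at most the
$s$-degree of the corresponding column of $N$, which gives (iii).

Splitting a panel of width $w$ takes two kernel computations and $\Oh(d/w)$ products
with blocks of $w$ rows, at a cost of $\Ot(wd^2)$. There are $d/w$ such panels and at
most $\log_2d$ widths, so preprocessing costs $\Ot(d^3)$. By (iii), each row of a
final $V_J$ or $P_J$ has at most $d+b$ coefficients. The storage and query bounds
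follow.

For $q$ values given together, take $b=1$. There are $\Oh(d^2)$ stored polynomials of
degree at most $d$. Fast multipoint evaluation~\cite{BCS} handles each in $\Ot(d+q)$
operations, and the remaining work is $\Oh(d^2)$ per value.
\end{proof}

\subsection{Proof of the guarantee for several parameters}

\noindent For $Z\subseteq\R^p$, let $\mathcal P_j(Z)$ be the space of functions on $Z$
given by polynomials of total degree at most $j$, and let $h_Z(j)$ be its dimension.
The next theorem says that $fA^{-1}$ differs from a polynomial matrix of degree
$\Oh(r)$ by a matrix of rank $\Oh(1+d/r)$. It also controls the set where the scalar
$f$ vanishes.

\begin{theorem}\label{thm:structure}
Let $A(\lambda)$ be invertible on a nonempty set $Z\subseteq\R^p$, and let $r\ge1$ be
an integer. There are an integer $\ell\le1+2pd/r$, a constant $d\times\ell$ matrix
$U$, a polynomial $f$, and polynomial matrices $P$ and $G$, all of degree at most
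$2r$, such that
\begin{equation}\label{eq:bezout}
  fI=AP+UG\qquad\text{on }Z.
\end{equation}
Moreover, the set $Z'=\{\lambda\in Z:f(\lambda)=0\}$ satisfies
$h_{Z'}(r)\le h_Z(r)/2$.
\end{theorem}

\begin{proof}
We omit $Z$ from the notation. We first show that for $j\ge1$,
\begin{equation}\label{eq:growth}
  h(j)-h(j-1)\le\frac pj\,h(j-1).
\end{equation}
Order the monomials by degree and then lexicographically. Call a monomial standard if
it is not, on $Z$, a linear combination of earlier ones. The standard monomials of
degree at most $j$ are a basis of $\mathcal P_j$, and every divisor of a standard
monomial is standard. A standard monomial $\lambda^\alpha$ of degree $j$ gives $j$
pairs $(i,\lambda^\alpha/\lambda_i^t)$ with $1\le t\le\alpha_i$. Each pair determines
$\alpha$, since the degree $j$ is fixed. There are at most $p\,h(j-1)$ possible
pairs, which proves~\eqref{eq:growth}.

Multiplication by $A$ maps $\mathcal P_{r-1}^d$ injectively into $\mathcal P_r^d$. So
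the quotient space $\mathcal M_0=\mathcal P_r^d/A\mathcal P_{r-1}^d$ satisfies
\[
  \dim\mathcal M_0=d\,\big(h(r)-h(r-1)\big)\le pd\,h(r)/r .
\]
We define successive quotients of $\mathcal M_0$. Given $\mathcal M_{j-1}$ and
$u\in\R^d$, let $\Phi_u:\mathcal P_r\to\mathcal M_{j-1}$ send $\varphi$ to the class
of $\varphi u$. Choose $u_j$ to maximize the rank of $\Phi_{u_j}$, and put
$\mathcal M_j=\mathcal M_{j-1}/\im\Phi_{u_j}$. Stop at the first step $\ell$ at which
this rank is at most $h(r)/2$. Each earlier step lowers the dimension by more than
$h(r)/2$, so $\ell-1\le2pd/r$.

Consider the last step, and put $u=u_\ell$ and $\mathcal F=\ker\Phi_u$. Then
$\dim\mathcal F\ge h(r)/2$. We claim that
\begin{equation}\label{eq:flanders}
  \Phi_v(\mathcal F)\subseteq\im\Phi_u\qquad\text{for every }v\in\R^d .
\end{equation}
Suppose instead that $\varphi\in\mathcal F$ and $\Phi_v\varphi\notin\im\Phi_u$. Choose
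$\psi_1,\dots,\psi_k$ whose images under $\Phi_u$ are a basis of $\im\Phi_u$. For
small $t\neq0$, the vectors $\Phi_{u+tv}\psi_1,\dots,\Phi_{u+tv}\psi_k$ and
$\Phi_{u+tv}(\varphi/t)=\Phi_v\varphi$ are linearly independent. This contradicts the
choice of $u$.

Put $U=[u_1,\dots,u_\ell]$. By~\eqref{eq:flanders}, $\varphi v$ lies in
$A\mathcal P_{r-1}^d+U\mathcal P_r^\ell$ for all $\varphi\in\mathcal F$ and
$v\in\R^d$. Letting $v$ run over the coordinate vectors gives
$\varphi I=AP_\varphi+UG_\varphi$ on $Z$, with $P_\varphi$ and $G_\varphi$ of degree
at most $r$. Multiply this by $\varphi$ and sum over a basis of $\mathcal F$. We
obtain~\eqref{eq:bezout} with $f=\sum\varphi^2$.

Finally, every member of $\mathcal F$ vanishes on $Z'$. The restriction map
$\mathcal P_r(Z)\to\mathcal P_r(Z')$ is onto, so
$h_{Z'}(r)\le h(r)-\dim\mathcal F\le h(r)/2$.
\end{proof}

\begin{theorem}\label{thm:multi}
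Fix $p$, and let $1\le r\le d$ be an integer. For all $H,B_1,\dots,B_p$ and $g$ there
are update procedures, exact for every $\lambda\in\Lambda$, with the following costs.
\begin{enumerate}
\item[(a)] $L(\lambda)$ and $A(\lambda)^{-1}$ are obtained within the
bounds~\eqref{eq:upper}. For $r=\lceil d^{1/(p+1)}\rceil$, a query costs
$\Oh(d^{3-1/(p+1)})$.
\item[(b)] $\theta(\lambda)$ is obtained in $\Oh(d^2r^{p-1}+d^3/r^3)$ operations. For
$r=\lceil d^{1/(p+2)}\rceil$, this is $\Oh(d^{3-3/(p+2)})$.
\item[(c)] With fast matrix multiplication and any $\beta\in[0,1]$, a query costs
$d^{\tau+o(1)}$, where
\begin{align*}
  \tau&=\max\{2+p(1-\beta),\ \omega(1,\beta,1)\} &&\text{for }A(\lambda)^{-1},\\
  \tau&=\max\{2+p(1-\beta),\ 1-\beta+\omega(1,\beta,\beta)\} &&\text{for }L(\lambda).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $b=\lceil d/r\rceil$, so that $\ell=\Oh(b)$ in Theorem~\ref{thm:structure}. Apply
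that theorem to $Z_0=\Lambda$, then to $Z_1=Z_0'$, and so on. Since
$h_{Z_i}(r)\le2^{-i}\binom{r+p}{p}$, the sets are eventually empty. A query begins by
finding the first level $i$ whose polynomial $f$ is nonzero at $\lambda$. Then
$\lambda\in Z_i$, and we use the matrices of that level.

At such a point,~\eqref{eq:bezout} gives $fA^{-1}=P+A^{-1}UG$. Transposing and
multiplying by $U$ gives
\[
  fA^{-1}U=P^\top U+G^\top(U^\top A^{-1}U).
\]
Hence $A^{-1}U=EW$ for some matrix $W$, where $E=[P^\top U,\ G^\top]$ is a
$d\times2\ell$ polynomial matrix. This $W$ solves
\begin{equation}\label{eq:small}
  (E^\top AE)\,W=E^\top U .
\end{equation}
The system may be singular. However, $A\succ0$ implies $\ker(E^\top AE)=\ker E$, so
all its solutions give the same product $EW$. For any solution, therefore,
\begin{equation}\label{eq:inverse}
  A^{-1}=f^{-1}(P+EWG).
\end{equation}

\emph{The inverse.} At each level we store $f$, $P$, $E$, $G$, $E^\top AE$ and
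$E^\top U$. These have degree at most $5r$, and we expand them in the standard
monomials of $Z_i$. By~\eqref{eq:growth},
\[
  h_{Z_i}(5r)\le h_{Z_i}(r)\prod_{j=r+1}^{5r}(1+1/j)^p\le5^p\,h_{Z_i}(r)
  =\Oh(2^{-i}r^p).
\]
Each matrix entry thus needs $\Oh(r^p)$ coefficients over all levels together, and
costs $\Oh(r^p)$ to evaluate. A query evaluates $\Oh(d^2)$ entries, solves the
system~\eqref{eq:small} of order $\Oh(b)$, and forms $EWG$ in $\Oh(d^2b)$ operations.
This gives~\eqref{eq:upper}.

\emph{The factor.} Divide the columns into $\Oh(r)$ panels of width at most $b$. For
each panel other than the first, carry out the construction above with its leading
block $A_{11}$ in place of $A$. Substituting~\eqref{eq:inverse}
into~\eqref{eq:schur} gives
\[
  C_J=A_{>a,J}-f^{-1}\Big((A_{21}PK)+(A_{21}E)\,W\,(GK)\Big).
\]
We store $f$, the three products in the inner parentheses, and the coefficient matrix
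and right-hand side of~\eqref{eq:small}. All have degree at most $5r$, and together
they have only $\Oh(db)$ entries. Computing $C_J$ and applying~\eqref{eq:panel} costs
$\Oh(dbr^p+db^2)$. Summing over the panels proves~(a).

\emph{The solution.} We have $\theta=f^{-1}\big((Pg)+E(W(Gg))\big)$. If we store the
vectors $Pg$ and $Gg$ instead of $P$ and $G$, there are $\Oh(db)$ entries to evaluate.
The cost is $\Oh(dbr^p+b^3)$, which proves~(b).

\emph{Fast multiplication.} Take $r=\lceil d^{1-\beta}\rceil$. Factorizations and
consistent linear systems of order $\Oh(b)$, singular or not, cost
$d^{\beta\omega+o(1)}$~\cite{IMH,BCS}. Apart from these and the evaluations, the
inverse needs $\Oh(1)$ products of shape at most $d\times b\times d$. The factor needs
$\Oh(r)$ products of shape at most $d\times b\times b$. This proves~(c).
\end{proof}

For fixed $p$, the level $Z_0=\Lambda$ can be built in polynomially many operations.
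Since $\Lambda$ is open, $\mathcal P_r$ is the full polynomial space, and every step is
linear algebra except the choice of $u_j$. That choice only has to
satisfy~\eqref{eq:flanders}. If the inclusion fails for a coordinate vector $v$, then
replacing $u$ by $u+tv$ raises the rank for all but at most $h(r)$ values of $t$, and
we repeat. This level answers every query outside the zero set of a nonzero
polynomial. For the deeper levels we claim only existence.

\subsection{Proof of the lower bounds}

\noindent From now on $H\succ0$ and $\lambda\in(0,\infty)^p$, and $F(H,\lambda)$ denotes
either $\chol(A(\lambda))$ or $A(\lambda)^{-1}$. We consider two cases. In the first,
$p=1$ and $B_1=I$. In the second, $p=2$ and $B_1,B_2$ are fixed diagonal $0$--$1$
matrices with $B_1+B_2=I$, each of rank at least $d/3$.

An \emph{$(S,T)$-program for $H$} is a straight-line program with input $\lambda$, at
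most $S$ real constants, and at most $T$ operations $+,-,\times,/,\sqrt{\ }$, which
outputs $F(H,\lambda)$ on some nonempty open set of $\lambda$. The program, its
constants and the open set may depend on $H$ in any way. Every update procedure yields
such a program. Indeed, its finitely many computation paths partition the queries into
semialgebraic sets, and one of these sets has an interior point.

Write $\langle a,b,c\rangle$ for the bilinear map that multiplies an $a\times b$ matrix
by a $b\times c$ matrix, and $n\odot\langle a,b,c\rangle$ for $n$ independent copies.
A family of complex bilinear forms has rank at most $t$ if it lies in the span of $t$
products of two linear forms. It has border rank $\br\le t$ if it is a limit of such
families, which is a Zariski closed condition~\cite{BCS}.

Call a bilinear map $Q$ with values in $\C^N$ \emph{$(S,t)$-reducible} if there is a
subspace $\mathcal Z\subseteq(\C^N)^*$ of codimension at most $S$ such that the forms
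$z\circ Q$, for $z$ in a basis of $\mathcal Z$, have border rank at most $t$. We call
$\mathcal Z$ a witness. We need two facts.
\begin{enumerate}
\item[(R1)] Reducibility is preserved by linear maps on either input and on the
output. For an output map $\psi$, a witness is $\{z:z\circ\psi\in\mathcal Z\}$.
\item[(R2)] The $(S,t)$-reducible maps form a Zariski closed set. Indeed, we may take
witnesses of codimension exactly $\min(S,N)$. The pairs $(Q,\mathcal Z)$ then form a
closed set, and projection along a Grassmannian preserves closedness.
\end{enumerate}

The first step passes from programs for typical matrices to a statement about every
matrix.

\begin{theorem}\label{thm:hessian}
Suppose that the set of $H\succ0$ having an $(S,T)$-program is not Lebesgue null. Then
for every $H\succ0$ and all $\lambda^{(1)},\dots,\lambda^{(q)}\in(0,\infty)^p$, the
complexified second derivative with respect to $H$,
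\[
  Q(\Delta,\Delta')=\big(D_H^2F(H,\lambda^{(i)})(\Delta,\Delta')\big)_{i=1}^q,
\]
is $(S,2qT)$-reducible.
\end{theorem}

\begin{proof}
There are countably many instruction sequences and countably many open boxes with
rational corners. So we can fix one sequence and one box such that the set of $H$, for
which some constants $c\in\R^S$ make the sequence correct on the box, is not null. We
now use standard facts of semialgebraic geometry~\cite{BCR}. By the Tarski--Seidenberg
theorem this set is semialgebraic, so it has an interior point. By semialgebraic
choice, the constants can be taken to be a semialgebraic function $c(H)$. Every
intermediate value is then a semialgebraic function of $(H,\lambda)$. Such functions
are analytic on a dense open set, so all of them, and $c$, are analytic on some product
$\Omega\times\Omega'$ of open boxes. After shrinking the boxes, each square root is
either nowhere zero or identically zero.

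Fix $H\in\Omega$ and $\lambda\in\Omega'$, and let primes denote derivatives in $H$.
Write $u'\cdot v'=u'\otimes v'+v'\otimes u'$, which is a sum of two products of linear
forms. Then
\[
\begin{array}{ll}
  w=u\pm v: & w''=u''\pm v'',\\
  w=uv: & w''=vu''+uv''+u'\cdot v',\\
  w=u/v: & w''=(u''-wv''-w'\cdot v')/v,\\
  w=\sqrt u\neq0: & w''=(u''-w'\cdot w')/(2w).
\end{array}
\]
The inputs $\lambda_i$ and the identically zero square roots have zero derivatives. By
induction, the second derivative of every output lies in the span of
$c_1'',\dots,c_S''$ and at most $2T$ products of linear forms.

The forms $c_j''$ do not depend on $\lambda$. So for $q$ points of $\Omega'$, every
coordinate of $Q$ lies in $\mathrm{span}(c_1'',\dots,c_S'')+\Pi$, where $\Pi$ is
spanned by at most $2qT$ products. The subspace $\{z:z\circ Q\in\Pi\}$ has codimension
at most $S$ and is a witness.

This proves the claim for $(H,\lambda^{(1)},\dots,\lambda^{(q)})$ in the open set
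$\Omega\times(\Omega')^q$. By (R2), reducibility is the vanishing of certain
polynomials in the coefficients of $Q$. These coefficients are real analytic on the
connected set $\{H\succ0\}\times(0,\infty)^{pq}$. The polynomials therefore vanish on
all of it.
\end{proof}

The second step shows that matrix multiplication stays hard when a small fraction of
linear combinations of its outputs is discarded.

\begin{theorem}\label{thm:borel}
If $n\odot\langle2h,m,2h\rangle$ is $(S,t)$-reducible and $S\le nh^2/2$, then
$\br\big(\lceil n/2\rceil\odot\langle h,m,h\rangle\big)\le t$.
\end{theorem}

\begin{proof}
Identify output functionals with tuples $(Z_1,\dots,Z_n)$ of $2h\times2h$ matrices.
The witnesses of codimension $S$ form a nonempty closed subset of a Grassmannian. Let
$\mathcal B$ be the group of maps $Z_j\mapsto g_jZ_j\tilde g_j^\top$, with all $g_j$
and $\tilde g_j$ invertible and upper triangular. It preserves the set of witnesses,
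because its action amounts to an invertible change of the inputs. The group is
connected and solvable. By Borel's theorem~\cite[Theorem 10.4]{Borel}, such a group has
a fixed point on any nonempty projective variety on which it acts. So some witness
$\mathcal Z$ is $\mathcal B$-invariant.

Let $E^j_{uv}$ be the matrix units of the $j$th summand. The diagonal subgroup of
$\mathcal B$ acts on them by distinct characters, so $\mathcal Z$ is spanned by all but
$S$ of them. By triangular invariance, $E^j_{uv}\in\mathcal Z$ implies
$E^j_{u'v'}\in\mathcal Z$ for all $u'\le u$ and $v'\le v$. If
$E^j_{hh}\notin\mathcal Z$, then all $(h+1)^2$ units $E^j_{uv}$ with $u,v\ge h$ are
missing. This can happen for fewer than $n/2$ indices $j$. For every other $j$, the
space $\mathcal Z$ contains all coordinates of the leading $h\times h$ block of the
$j$th product. These blocks are independent copies of $\langle h,m,h\rangle$.
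\end{proof}

We convert border rank into exponents with the inequality of Bini~\cite{Bini} and the
rectangular form of Sch\"onhage's asymptotic sum inequality~\cite{Schonhage,LR}.

\begin{theorem}\label{thm:asi}
For positive integers $a,b,c,n,m$ and $h\ge2$,
\[
  \br(\langle a,b,c\rangle)\ge(abc)^{\omega/3},\qquad
  \br(n\odot\langle h,m,h\rangle)\ge n\,h^{\omega(1,\log_hm,1)} .
\]
\end{theorem}

It remains to choose a matrix $H$ at which the second derivative contains many matrix
products.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all large $d$
and almost every $H\succ0$. Consider any $(S,T)$-program for $H$, for the factor or for
the inverse, with $d^2\le S\le cd^3$. Put $h=\lfloor d/24\rfloor$.
\begin{enumerate}
\item[(a)] If $p=1$, then $ST\ge c\,d^{2+\omega}$. Moreover,
$T\ge\frac14h^{\omega(1,\log_hm,1)}$ for
$m=\big\lfloor h/\lceil2S/h^2\rceil\big\rfloor$.
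\item[(b)] If $p=2$, then $T\ge c\,d^\omega(S/d^2)^{\omega/6-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are countably many pairs $(S,T)$. It is therefore enough to prove the
inequalities under the hypothesis of Theorem~\ref{thm:hessian}.

Split the indices into consecutive blocks of sizes $d-4h$, $2h$ and $2h$. For any
$H_0\succ0$, take
\[
  H=\begin{pmatrix}H_0&0&0\\0&I&0\\0&0&I\end{pmatrix},\qquad
  \Delta(X,Y)=\begin{pmatrix}0&Y^\top&X^\top\\Y&0&0\\X&0&0\end{pmatrix}.
\]
Then $A(\lambda)=\diag(A_0,D_2,D_3)$ with $D_2$ and $D_3$ diagonal and positive. Put
$R(\lambda)=A_0^{-1}$. The Schur complement of $A_0$ in $A(\lambda)+\Delta(X,Y)$ is
\[
  \begin{pmatrix}D_2-YRY^\top&-YRX^\top\\-XRY^\top&D_3-XRX^\top\end{pmatrix}.
\]
Up to terms of order four in $(X,Y)$, the $(3,2)$ block of the Cholesky factor is
therefore $-XRY^\top D_2^{-1/2}$, and that of the inverse is
$D_3^{-1}XRY^\top D_2^{-1}$. Take the second derivative in the directions $\Delta(X,0)$
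and $\Delta(0,Y)$. In both cases, Theorem~\ref{thm:hessian} and (R1) show that
\begin{equation}\label{eq:XRY}
  (X,Y)\mapsto\big(XR(\lambda^{(i)})Y^\top\big)_{i=1}^q
  \quad\text{is $(S,2qT)$-reducible.}
\end{equation}

\emph{Part (a).} Let $r=\lceil2S/h^2\rceil$ and $m=\lfloor h/r\rfloor$. For small $c$
we have $r\le h$, so $m\ge h/(2r)$. Choose
$H_0=\diag(I_m,2I_m,\dots,rI_m,I)$, $q=r$ and $\lambda^{(i)}=i$. Restrict to
$X=[X_1,\dots,X_r,0]$ and $Y=[Y_1,\dots,Y_r,0]$ with blocks of size $2h\times m$. Then
\[
  XR(i)Y^\top=\sum_{j=1}^r\frac{X_jY_j^\top}{i+j}.
\]
The Cauchy matrix $(1/(i+j))$ is invertible. So by (R1), the map
$(X_jY_j^\top)_{j}=r\odot\langle2h,m,2h\rangle$ is $(S,2rT)$-reducible. Since
$S\le rh^2/2$, Theorem~\ref{thm:borel} gives
\[
  \br\big(\lceil r/2\rceil\odot\langle h,m,h\rangle\big)\le2rT .
\]
The second inequality of Theorem~\ref{thm:asi} now gives the second claim. Adding the
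$\lceil r/2\rceil$ products yields $\langle h,\lceil r/2\rceil m,h\rangle$, whose middle
dimension is at least $h/4$. Hence $2rT\ge(h^3/4)^{\omega/3}$. The first claim follows
because $r=\Oh(S/d^2)$.

\emph{Part (b).} Let $r=\lceil\sqrt{2S}/h\rceil\le h$ and $m=\lfloor h/r\rfloor$. Each
of the two groups of coordinates has at least $d/3-4h\ge rm$ indices in the first
block. Select $rm$ such indices from each group. On the selected indices let $H_0$ be
\[
  \begin{pmatrix}M&\varepsilon\mathbf1\mathbf1^\top\\
  \varepsilon\mathbf1\mathbf1^\top&M\end{pmatrix}\otimes I_m,
  \qquad M=\diag(1,\dots,r),
\]
and let it be the identity on the others. This is positive definite for small
$\varepsilon$. Let $X$ consist of blocks $X_1,\dots,X_r$ on the selected indices of the
first group, and let $Y$ consist of blocks $Y_1,\dots,Y_r$ on those of the second, with
zeros elsewhere. Use the $q=r^2$ queries $\lambda=(i,i')$ with $1\le i,i'\le r$. As
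$\varepsilon\to0$,
\[
  -\varepsilon^{-1}XR(i,i')Y^\top\longrightarrow
  \sum_{j,j'=1}^r\frac{X_jY_{j'}^\top}{(i+j)(i'+j')} .
\]
By~\eqref{eq:XRY}, (R1) and (R2), the limit is $(S,2r^2T)$-reducible. Inverting the
Cauchy matrix in both indices shows the same for
$(X_jY_{j'}^\top)_{j,j'}=\langle2rh,m,2rh\rangle$. Since $S\le(rh)^2/2$,
Theorem~\ref{thm:borel} with $n=1$ and Theorem~\ref{thm:asi} give
\[
  2r^2T\ge\br(\langle rh,m,rh\rangle)\ge(rh^3/2)^{\omega/3}.
\]
The claim follows because $r\asymp(S/d^2)^{1/2}$.
\end{proof}

We can now combine the two directions. Let $\tau_{\rm chol}$ be the infimum of the
numbers $\tau\ge2$ such that every $H\succ0$ has an update procedure computing
$\chol(H+\lambda I)$ for all $\lambda>0$ in $\Oh(d^\tau)$ operations, with a constant
independent of $H$. Storage and preprocessing are unrestricted. Define $\tau_{\rm inv}$
in the same way for $(H+\lambda I)^{-1}$.

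\begin{theorem}\label{thm:main}
For almost every $H\succ0$, every exact update procedure for $\chol(H+\lambda I)$ or
$(H+\lambda I)^{-1}$ needs $\Omega(d^{1+\omega/2})$ operations. The equation
$\rho=\omega(1,3-\rho,1)$ has a unique solution in $[2,3]$, and
\[
  1+\frac\omega2\ \le\ \rho\ =\ \tau_{\rm inv}\ \le\ \tau_{\rm chol}\ \le\
  3-\frac1{\omega-1}.
\]
In particular, if $\omega=2$ then both exponents equal $2$. Otherwise both lie strictly
between $2$ and $\omega$.
\end{theorem}

\begin{proof}
A straight-line program with $T$ operations and at most $d^2$ outputs uses at most
$S=2T+d^2$ constants. If $S>cd^3$, then $T=\Omega(d^3)$. Otherwise
Theorem~\ref{thm:lower}(a) gives $(2T+d^2)T\ge cd^{2+\omega}$. In both cases
$T=\Omega(d^{1+\omega/2})$.

The function $\tau\mapsto\tau-\omega(1,3-\tau,1)$ is continuous and strictly increasing
on $[2,3]$. It is nonpositive at $2$ and positive at $3$, so $\rho$ exists and is
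unique.

Suppose that either problem has procedures of cost $\Oh(d^\tau)$ with $2<\tau<3$. Apply
the second claim of Theorem~\ref{thm:lower}(a) with $S\asymp d^\tau$. Then
$m\asymp d^{3-\tau}$, so $\log_hm\to3-\tau$ as $d\to\infty$. It follows that
$\tau\ge\omega(1,3-\tau,1)$, that is, $\tau\ge\rho$. Hence both exponents are at least
$\rho$. Conversely, Theorem~\ref{thm:multi}(c) with $p=1$ and $\beta=3-\rho$ gives
$\tau_{\rm inv}\le\rho$. The first paragraph gives $\tau_{\rm inv}\ge1+\omega/2$.

Finally, splitting into square blocks gives
$\omega(1,\beta,\beta)\le1-\beta+\beta\omega$. So Theorem~\ref{thm:multi}(c) gives
$\tau_{\rm chol}\le\max\{3-\beta,\ 2+\beta(\omega-2)\}$. Taking $\beta=1/(\omega-1)$
yields $3-1/(\omega-1)=2+(\omega-2)/(\omega-1)$, which is less than $\omega$ when
$\omega>2$.
\end{proof}

\section{Comparison of Costs}

\noindent Table~\ref{tab} compares our operation counts with those of refactorization.
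We report no timings. The last two rows use the recent bound
$\omega\le9/4$~\cite{OpenAI} and its rectangular
extension~\cite[Theorem 1.2]{ABZ} (see also~\cite{Uznanski}). The extension states that
\[
  \omega(a,b,c)\le\frac{(ab+bc+ca)^2}{4abc}
  \qquad\text{when } a\ge b\ge c \text{ and } c(a+b)>ab .
\]
Insert this in Theorem~\ref{thm:multi}(c) with $p=1$. The choice $\beta=2\sqrt2-2$
gives $\tau_{\rm chol}\le5-2\sqrt2<2.172$. The choice $\beta=(2+\sqrt2)/4$ gives
$\tau_{\rm inv}\le(10-\sqrt2)/4<2.147$. None of our theorems depends on these recent
bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{lcc}
\toprule
Exact task & Refactorization & This paper\\
\midrule
Factor, one penalty & $d^3$ & $d^{5/2}$\\
Factor, $p$ penalties & $d^3$ & $d^{3-1/(p+1)}$\\
Ridge solution, two penalties & $d^3$ & $d^{9/4}$\\
Ridge solution, $p\ge2$ penalties & $d^3$ & $d^{3-3/(p+2)}$\\
$q$ factors, one penalty, total with preprocessing & $qd^3$ & $\Ot(d^3+qd^2)$\\
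\midrule
Factor, one penalty, fast multiplication & $d^{2.25+o(1)}$ & $d^{2.172}$\\
Inverse, one penalty, fast multiplication & $d^{2.25+o(1)}$ & $d^{2.147}$\\
\bottomrule
\end{tabular}
\caption{Operation counts up to constant factors. Except in the fifth row, the cost is
per query and excludes preprocessing.}\label{tab}
\end{table}

The squared hold-out error of a fold is a fixed quadratic function of
$\theta(\lambda)$, and costs $\Oh(d^2)$ to evaluate. The rows for the ridge solution
therefore also give the cost per fold of one exact cross-validation trial.

\section{Conclusions \& Future Work}

\noindent We showed that a Cholesky factor can be updated exactly under a change of
regularization in a subcubic number of operations, for every Hessian and every fixed
number of penalties. We also showed that the quadratic cost of approximate
interpolation cannot be reached by an exact method unless $\omega=2$, and we identified
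the optimal exponent for the shifted inverse.

Several questions remain open. If $\omega>2$, our bounds on $\tau_{\rm chol}$ need not
coincide, because each panel of the factor uses its own low-rank correction while the
inverse uses only one. For $p\ge3$ we have no reduction that matches the exponent
$3-1/(p+1)$, and for $p\ge2$ we have not brought the preprocessing cost close to that of
one factorization. Finally, polynomial kernel bases can be ill-conditioned, and
practical use of Algorithm~\ref{alg} will require a numerically stable way to build
them.

\end{document}
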